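# Quadratic growth of the least squares score over directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loh and Bühlmann proved that a linear structural equation model whose error variances are known up to scale is the unique minimizer of a weighted least squares score. Their statistical guarantees also assume a lower bound on the margin by which it wins. We determine the order of this margin. The excess score of any acyclic candidate is at least its prediction error divided by $O(D)$, where $D$ is the largest number of descendants of a node. For bounded-degree graphs on $p$ nodes with slightly random variances or weights, the factor improves to $O(\log p/\log\log p)$ on any bounded-degree search space. Both factors are sharp. Consequently, under a standard eigenvalue bound, the global least squares minimizer over sparse DAGs with coefficients bounded away from zero recovers a typical model from the optimal $O(\log p)$ samples. No gap or faithfulness assumption is needed. In the worst case, the same estimator needs $\Theta(D+\log p)$ samples.

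## 1 Introduction

A common way to learn a causal network is to score each directed acyclic graph (DAG) and return the best one. For linear structural equation models (SEMs), the simplest score is the sum of squared residuals. Its justification is the main theorem of Loh and Bühlmann (2014, Theorem 7): if residuals are weighted by the inverse error variances, the true model is the unique population minimizer. This extends the Gaussian identifiability theorem of Peters and Bühlmann (2014). However, uniqueness leaves open whether a very different graph can have almost the same score, and this is what matters in finite samples.

### 1.1 Gap conditions

Existing high-dimensional analyses of the global minimizer assume such competitors away. Loh and Bühlmann require $n\gtrsim p^2\log p$ samples when the gap to the next best DAG is constant. They obtain $n\gtrsim\log p$ by assuming that the gap grows in proportion to the number of wrong parent sets. They suggest that this growth is to be expected (their Section 5.2) and leave its characterization open. The equal-variance result of van de Geer and Bühlmann (2013) requires $n/\log n\gtrsim p$. Aragam et al. (2019) reach logarithmic sample size, again under an assumed lower bound on the gap. Chang and Kim (2025) extend uniqueness to weakly increasing variances, and Jakobsen et al. (2022) bound the gap of other scores over directed trees.

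Algorithms that identify one source or sink at a time avoid the global score (Ghoshal and Honorio, 2018; Chen et al., 2019). For fixed degree and coefficient range, such algorithms attain the minimax rate $\log p$ (Gao et al., 2022), even without eigenvalue bounds (Daskalakis et al., 2025). Gao et al. (2022, Section 7) ask whether score-based estimators are sample optimal too.

### 1.2 Our contributions

When the causal order is known, the excess score of a candidate equals its prediction error. We find how much of this identity survives when the order is unknown.

Theorem 1(a) strengthens the theorem of Loh and Bühlmann to a quadratic growth inequality, for every model and every acyclic competitor. Theorem 1(b) shows that for most parameters on any bounded-degree DAG, the gap does grow linearly in the number of nodes that lose a parent, up to a factor $\log p/\log\log p$. This factor cannot be reduced. Neither part assumes faithfulness, bounded treewidth or a bounded condition number.

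Theorem 6 and Proposition 7 then answer the question of Gao et al., as regards the dependence on $p$, for least squares over sparse DAGs with coefficients bounded away from zero. This estimator is sample optimal for most parameters, but needs order $p$ samples for some. These results concern the score. They do not improve the minimax rate already attained by sequential algorithms.

Section 2 fixes notation. Section 3 contains the main theorem, and Section 4 gives its statistical consequences. Supporting proofs are in the appendices.

## 2 Background

### 2.1 Linear SEMs and the score

Let $p\ge3$. The graph of a matrix $B\in\mathbb R^{p\times p}$ has an edge $j\to k$ when $B_{jk}\ne0$. Let $\mathcal U$ be the set of matrices whose graph is a DAG. For an undirected graph $M$, let $\mathcal U_M\subseteq\mathcal U$ consist of the matrices whose skeleton lies in $M$. Loh and Bühlmann search over $\mathcal U_M$ with $M$ the moralized graph.

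We consider the model
$$X=B_0^TX+\epsilon,\qquad B_0\in\mathcal U,$$
with independent centered errors and $\operatorname{cov}(\epsilon)=\Omega_0=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0$. The graph $G_0$ of $B_0$ has parent sets $\operatorname{Pa}_0(k)$ and at least one edge. Let $D\ge1$ be the largest number of descendants of a node in $G_0$. Define
$$\operatorname{score}(B)=\mathbb E\|\Omega_0^{-1/2}(I-B)^TX\|_2^2,\qquad \Delta(B)=\operatorname{score}(B)-p,$$
$$\operatorname{err}(B)=\mathbb E\|\Omega_0^{-1/2}(B-B_0)^TX\|_2^2 .$$
Then $\Delta(B_0)=0$, and $\operatorname{err}(B)>0$ for $B\ne B_0$. Using a multiple of $\Omega_0$ as the weight matrix does not change the minimizers of the score.

The *standardized* variables, errors and coefficients are $Z_j=X_j/\sigma_j$, $e_j=\epsilon_j/\sigma_j$ and $\widetilde B_{jk}=B_{jk}\sigma_j/\sigma_k$. Standardizing preserves graphs, $\Delta$ and $\operatorname{err}$. Except in Appendix A.3, proofs use these coordinates and drop the tilde. Put $\Sigma=\operatorname{cov}(Z)$, so that $\det\Sigma=1$, and
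$$v_k(S)=\min_b\mathbb E(Z_k-b^TZ_S)^2 .$$

Throughout, $\beta\in(0,1]$ is a lower bound on the moduli of the nonzero entries of $\widetilde B_0$.

### 2.2 Bounded degree and random parameters

**Assumption 1.** The skeleton of $G_0$ has maximum degree at most $d$, and the nonzero entries of $\widetilde B_0$ have moduli in $[\beta,1/\beta]$.

Since $\Sigma^{-1}=(I-\widetilde B_0)(I-\widetilde B_0)^T$, this assumption gives
$$\lambda_{\min}(\Sigma)\ge\mu:=(1+d/\beta)^{-2}. \tag{1}$$

We formalize "most parameters" as in smoothed analysis (Spielman and Teng, 2004).

**Assumption 2.** The graph $G_0$ is fixed, Assumption 1 holds almost surely, and one of the following holds for some $K\ge1$.

- **(V)** $B_0$ is fixed. The variables $\log\sigma_j^2$ are independent, with densities at most $K$.
- **(W)** $\Omega_0$ and the signs of $B_0$ are fixed. The variables $\log|(B_0)_{jk}|$, over the edges of $G_0$, are independent, with densities at most $K$.

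Case (V) covers any bounded-degree model after each variance is perturbed independently and uniformly by up to one percent. The score uses the perturbed variances. Case (W) covers equal variances with independent uniformly distributed weights.

## 3 Growth of the score

### 3.1 Main result

For $\delta\in(0,1)$, write
$$\Lambda=\frac{\log(p/\delta)}{\log\log(p/\delta)}.$$

**Theorem 1.**

**(a)** *Every linear SEM satisfies*
$$\operatorname{score}(B)\ \ge\ p+\frac{\beta^4}{72D}\operatorname{err}(B)\qquad\text{for all }B\in\mathcal U .$$

**(b)** *Suppose Assumption 2 holds. Let $M$ be a nonrandom graph of maximum degree at most $d$ that contains the skeleton of $G_0$. There is $c=c(d,\beta,K)>0$ such that, with probability at least $1-\delta$ over the parameters,*
$$\operatorname{score}(B)\ \ge\ p+\frac{c}{\Lambda}\operatorname{err}(B)\qquad\text{for all }B\in\mathcal U_M .$$

Part (a) contains the theorem of Loh and Bühlmann. To interpret part (b), let $m(B)$ be the number of nodes that lack one of their true parents in the graph of $B$. By (1),
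$$\operatorname{err}(B)\ \ge\ \mu\|\widetilde B-\widetilde B_0\|_F^2\ \ge\ \mu\beta^2m(B). \tag{2}$$
The gap per such node is therefore at least of order $1/\Lambda$.

### 3.2 Example: directed paths

The next example shows that both parts are sharp. It rests on the familiar time reversibility of Gaussian autoregressions (see Weiss, 1975).

**Example 2.** Let $Z_1=e_1$ and $Z_{t+1}=a_tZ_t+e_{t+1}$ for $t<h$, where $\frac14\le a_1\le\dots\le a_{h-1}\le\frac12$. The variances satisfy $s_1=1$ and $s_{t+1}=1+a_t^2s_t$. By induction, they are nondecreasing and at most $4/3$.

Let $B$ regress each $Z_t$ on $Z_{t+1}$. The residual variances are $s_t/s_{t+1}\le1$ for $t<h$, and $s_h$ at the last node. Hence $\Delta(B)\le1/3$. Also $\lambda_{\min}(\Sigma)\ge4/9$, so $\operatorname{err}(B)\ge(h-1)/36$. Thus
$$\Delta(B)\le\frac{12}{h-1}\operatorname{err}(B).$$
Since $D=h-1$, the dependence on $D$ in part (a) is sharp.

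For part (b), let $h=\lfloor\log p/(2\log\log p)\rfloor$. Take $\lfloor p/h\rfloor$ disjoint paths on $h$ nodes, with independent weights uniform on $[\frac14,\frac12]$. Each path has increasing weights with probability $1/(h-1)!\ge p^{-1/2}$. With probability tending to one, some path does, and we reverse that path alone. So the factor $\log p/\log\log p$ is sharp, even when $M$ is the moralized graph and is a forest.

### 3.3 Proof of Theorem 1

Fix $B\in\mathcal U$ and a topological order $\pi$ of its graph. Let $b_k$ and $b_k^0$ be the columns of $B$ and $B_0$. Define
$$\ell_k=\mathbb E(Z_k-b_k^TZ)^2,\qquad v_k=v_k(\{\text{nodes before }k\text{ in }\pi\}),\qquad t_k=\ell_k-1-\log v_k .$$
We call $t_k$ the *cost* of node $k$. Put $\varphi(x)=x-1-\log x\ge0$. Since $\prod_kv_k=\det\Sigma=1$ and $v_k\le\ell_k$,
$$\sum_kt_k=\Delta(B),\qquad t_k\ge\ell_k-v_k,\qquad t_k\ge\varphi(x)\ \text{ for all }x\in[v_k,\ell_k]. \tag{3}$$

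Call $k$ *premature* if one of its true parents comes after it in $\pi$. Let $W$ be the set of premature nodes. The following three lemmas are proved in Appendix A. The first reduces the theorem to bounding $|W|$.

**Lemma 3.** *We have $\operatorname{err}(B)\le8\Delta(B)+8|W|$. Moreover, every $k\notin W$ satisfies*
$$\mathbb E\big((b_k-b_k^0)^TZ\big)^2\le2t_k+2\sqrt{2t_k}.$$

Join each premature node to the true parent that comes last in $\pi$. Each node receives at most one edge, so these edges form disjoint rooted subtrees of $G_0$. Their non-root nodes are exactly the premature nodes. Let $T_\pi$ be the union of their node sets.

**Lemma 4.** *The root of each of these trees has cost at least $\beta^4/8$.*

For part (b), we show that a large tree also contains many other costly nodes. Call $j$ *$\zeta$-ambiguous* if some set $S$ of $M$-neighbors of $j$ satisfies
$$\operatorname{Pa}_0(j)\not\subseteq S\qquad\text{and}\qquad|\log v_j(S)|\le\zeta .$$
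This property does not depend on $B$ or $\pi$.

**Lemma 5.** *Under the hypotheses of Theorem 1(b), there is $C_1=C_1(d,\beta,K)\ge1$ such that, for every node set $J$ and every $\zeta\in(0,\frac12]$,*
$$\mathbb P(\text{all nodes of }J\text{ are }\zeta\text{-ambiguous})\le(C_1\zeta^{1/8})^{|J|}.$$

*Part (a).* By (3) and Lemma 4, there are at most $8\Delta(B)/\beta^4$ trees. Each has at most $D$ non-root nodes, so
$$|W|\le8D\beta^{-4}\Delta(B),\qquad |T_\pi|\le16D\beta^{-4}\Delta(B). \tag{4}$$
Lemma 3 gives $\operatorname{err}(B)\le(8+64D\beta^{-4})\Delta(B)\le72D\beta^{-4}\Delta(B)$.

*Part (b).* Set
$$\zeta=\min\Big\{(2d^2\sqrt{C_1})^{-32},\ (\log(p/\delta))^{-1/4}\Big\},\qquad h_0=4+\frac{32\log(2p/\delta)}{\log(1/\zeta)} .$$
Both $h_0$ and $\zeta^{-2}$ are at most a constant times $\Lambda$.

A connected set of $h$ nodes in the skeleton is the range of a walk of length $2(h-1)$, so there are at most $pd^{2h}$ such sets. Consider the event that some connected set of size $h\ge h_0$ contains at least $h/2$ ambiguous nodes. By Lemma 5, its probability is at most
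$$\sum_{h\ge h_0}pd^{2h}\,2^h(C_1\zeta^{1/8})^{h/2}\le p\sum_{h\ge h_0}\zeta^{h/32}\le2p\,\zeta^{h_0/32}\le\delta .$$

Suppose this event does not occur, and let $B\in\mathcal U_M$. If $k$ is premature, its parent set $S$ in the graph of $B$ omits a true parent, and $v_k(S)\in[v_k,\ell_k]$. If $k$ is also unambiguous, (3) gives
$$t_k\ge\min\{\varphi(e^\zeta),\varphi(e^{-\zeta})\}\ge\zeta^2/4 .$$
A tree of size $h\ge h_0$ has at least $h/2-1\ge h/4$ such nodes. Hence these trees have total size at most $16\zeta^{-2}\Delta(B)$. By Lemma 4, the smaller trees have total size at most $8h_0\beta^{-4}\Delta(B)$. Therefore
$$|W|\le|T_\pi|\le C(d,\beta,K)\,\Lambda\,\Delta(B) \tag{5}$$
for all $B\in\mathcal U_M$ and all their topological orders. Lemma 3 completes the proof. ∎

## 4 Consequences for statistical estimation

Given $n$ independent observations, let $\widehat{\operatorname{score}}$ be the score with the expectation replaced by the sample mean. We use the usual tail and eigenvalue conditions.

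**Assumption 3.** Each $e_j$ is sub-Gaussian with parameter $\nu^2$, and $\lambda_{\max}(\Sigma)\le\kappa$.

We consider two estimators.

- The *constrained estimator* minimizes $\widehat{\operatorname{score}}(B)$ over all $B\in\mathcal U$ with in-degrees at most $d$ whose nonzero standardized entries have modulus at least $\beta/2$. It needs no estimate of the moralized graph.
- The *penalized estimator* minimizes $\widehat{\operatorname{score}}(B)+\lambda\|B\|_0$ over $\mathcal U_M$. Here $\|B\|_0$ counts edges, and $M$ is a given graph of maximum degree at most $d$ that contains the true skeleton.

### 4.1 Upper bounds

**Theorem 6.** *Consider either of two settings.*

1. *The model satisfies Assumptions 1 and 3, and $\Gamma=D$.*
2. *The parameters are drawn as in Assumption 2, lie outside an exceptional set of probability at most $\delta$, and satisfy Assumption 3. Here $\Gamma=\Lambda$.*

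*There are constants $C,c>0$, depending only on $d,\beta,\kappa,\nu$, and on $K$ in setting 2, such that each statement below holds with probability at least $1-\delta$ over the sample.*

**(a)** *If $n\ge C(\Gamma+\log(p/\delta))$, every constrained minimizer has graph $G_0$.*

**(b)** *If $C\log(p/\delta)/n\le\lambda\le c/\Gamma$, every penalized minimizer has graph $G_0$.*

The proof is in Appendix B.1. For most parameters, the constrained estimator thus needs $O(\log p)$ samples, and the penalized estimator needs $O(\log^2p/\log\log p)$. For all parameters, $O(p)$ samples suffice for the constrained estimator.

### 4.2 Lower bounds

Theorem 6(a) is sharp in both settings, by the following result, proved in Appendix B.2.

**Proposition 7.**

**(a)** *There is an absolute constant $n_0$ with the following property. For $D\ge2$ and $p\ge2D+1$, there is a Gaussian equal-variance model with parameters $D$, $d=4$, $\beta=\frac14$ and $\kappa=8$ such that, whenever $n_0\le n<D/40$, with probability at least $1/2$ no constrained minimizer has graph $G_0$.*

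**(b)** *Let $n\le\frac12\log p$. For any estimator there is a DAG of $\lfloor p/2\rfloor$ disjoint edges, with standard Gaussian errors and independent weights uniform on $[\frac14,\frac12]$, on which the probability of recovery tends to zero as $p\to\infty$.*

## 5 Discussion

The least squares score grows quadratically away from the true model. The modulus is of order $1/D$ in the worst case, and of order $\log\log p/\log p$ for random parameters on the least favorable bounded-degree graphs. A gap assumption is therefore unnecessary for most parameters, although Proposition 7(a) shows that some restriction is needed for high-dimensional consistency of the constrained estimator.

Three limitations remain. Theorem 1(b) is proved for bounded-degree search spaces, and we do not know whether it holds on all of $\mathcal U$. Its constant is exponentially small in $d$, and the dependence on $d$ in Theorem 6 is much worse than that of sequential algorithms. Finally, we analyze global minimizers and do not address their computation.

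## Appendix A. Proofs for population-level results

We use twice the inequality $\varphi(1-u)\ge u^2/2$, valid for $0\le u<1$.

### A.1 Proof of Lemma 3

Let $k\notin W$. Both $b_k^TZ$ and $(b_k^0)^TZ$ lie in the span of the predecessors of $k$. Their squared $L^2$-distances from the projection of $Z_k$ on this span are $\ell_k-v_k$ and $1-v_k$. In particular $v_k\le1$, and by (3),
$$\mathbb E\big((b_k-b_k^0)^TZ\big)^2\le2(\ell_k-v_k)+2(1-v_k)\le2t_k+2\sqrt{2t_k}.$$

For $k\in W$, the left side is at most $2+2\ell_k$, because $(b_k-b_k^0)^TZ=e_k-(Z_k-b_k^TZ)$. The AM–GM inequality gives $\sum_kv_k\ge p$, so
$$\sum_{k\notin W}(1-v_k)\le\sum_{k\in W}(v_k-1)\le\sum_{k\in W}(\ell_k-1).$$
Adding these bounds yields
$$\operatorname{err}(B)\le4\sum_{k\in W}\ell_k+2\sum_{k\notin W}t_k .$$
Finally, $t_k\ge\varphi(\ell_k)\ge\ell_k/2-1$, so $\ell_k\le2t_k+2$. The claim follows from (3). ∎

### A.2 Proof of Lemma 4

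The argument is a local version of the criterion by which Ghoshal and Honorio (2018) detect sinks.

Let $j$ be a root and $k$ one of its children in the tree. Let $r$ be the residual of $Z_j$ after projection on its predecessors. Then $\mathbb E[rZ_j]=\mathbb Er^2=v_j$, and $r$ is uncorrelated with every variable before $j$.

Since $j$ is not premature, all its true parents precede it, so $\mathbb E[re_j]=v_j$. The node $k$ and all its true parents other than $j$ also precede $j$, so $\mathbb E[re_k]=-(B_0)_{jk}v_j$. As $e_j$ and $e_k$ are orthonormal, Bessel's inequality gives $v_j\ge v_j^2(1+\beta^2)$. Hence
$$1-v_j\ge\frac{\beta^2}{1+\beta^2}\ge\frac{\beta^2}2,\qquad t_j\ge\varphi(v_j)\ge\frac{\beta^4}8 .\qquad∎$$

### A.3 Proof of Lemma 5

Ambiguity at a node can depend on distant parameters, so these events are not independent. We bound their joint probability by a change of variables.

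*Case (V).* Fix the unstandardized matrix $B_0$, and regard $\tau=(\log\sigma_j^2)_j$ as a variable in $\mathbb R^p$. Call $\tau$ *admissible* if Assumption 1 holds. For each $j\in J$, fix a set $S_j$ of $M$-neighbors that omits a true parent of $j$. There are at most $2^{d|J|}$ such choices. Define
$$g_j(\tau)=\log\min_b\mathbb E(X_j-b^TX_{S_j})^2,\qquad\text{so that}\qquad\log v_j(S_j)=g_j(\tau)-\tau_j .$$

The residuals $X_j-b^TX_{S_j}$ have the form $\sum_iw_i\epsilon_i$. Here $w$ ranges over an affine space that excludes $0$ and does not depend on $\tau$. Thus $g_j(\tau)=\log\min_w\sum_iw_i^2e^{\tau_i}$ is smooth, and at the minimizing $w$,
$$P_{ji}:=\frac{\partial g_j}{\partial\tau_i}=\frac{w_i^2e^{\tau_i}}{\sum_lw_l^2e^{\tau_l}}\ge0,\qquad\sum_iP_{ji}=1. \tag{6}$$
Note that $P_{ji}$ is the squared correlation between the optimal residual and $\epsilon_i$.

Let $E$ be the set of admissible $\tau$ with $|g_j(\tau)-\tau_j|\le\zeta$ for all $j\in J$. Put $\eta=\mu\beta^2/8$ and $s=\lceil|J|/8\rceil$.

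**Step 1: on $E$, we have $1-P_{jj}\ge2\eta$ for $j\in J$.** Let $r$ be the residual of $Z_j$ on $Z_{S_j}$, and take $i\in\operatorname{Pa}_0(j)\setminus S_j$. As a linear combination of $Z$, the variable $r-xe_j$ has coefficient $1-x$ on $Z_j$ and coefficient $x(\widetilde B_0)_{ij}$ on $Z_i$. By (1),
$$1-P_{jj}=\frac{\min_x\mathbb E(r-xe_j)^2}{v_j(S_j)}\ge\frac{\mu}{\sqrt e}\min_x\{(1-x)^2+x^2\beta^2\}=\frac{\mu\beta^2}{\sqrt e\,(1+\beta^2)}\ge2\eta .$$

**Step 2: for each $\tau\in E$, some $A\subseteq J$ of size $s$ satisfies**
$$\sum_{i\in A}P_{ji}\le1-\eta\qquad\text{for all }j\in A. \tag{7}$$
Select each node of $J$ independently with probability $1/4$. Keep a selected node $j$ if the sum of $P_{ji}$ over the other selected nodes is at most $(1-P_{jj})/2$. By Markov's inequality, each node is selected and kept with probability at least $1/8$. So some outcome keeps at least $s$ nodes. By Step 1, any $s$ of them satisfy (7).

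**Step 3: a volume bound.** Fix $A\subseteq J$ of size $s$, and fix the coordinates of $\tau$ outside $A$. Let $E_A$ be the set of $\tau_A$ for which $\tau\in E$ and (7) holds. Define $F(\tau_A)=(\tau_j-g_j(\tau))_{j\in A}$. Its Jacobian is $I-P_{AA}$. On $E_A$, the spectral radius of $P_{AA}$ is at most $1-\eta$, so $|\det(I-P_{AA})|\ge\eta^s$.

The map $F$ is injective on $E_A$. Otherwise, let $\tau\ne\tau'$ have the same image. Exchanging them if necessary, we may assume that $x=\max_{i\in A}(\tau_i'-\tau_i)$ is positive. Let $j$ attain the maximum. Since $g_j$ is nondecreasing in each coordinate,
$$x=g_j(\tau')-g_j(\tau)\le g_j(\tau+x\mathbf 1_A)-g_j(\tau)<x .$$
The last inequality holds because the derivative of $g_j$ along $\mathbf 1_A$ is at most $1$ everywhere by (6), and is less than $1$ near $\tau$ by (7). This is a contradiction.

Since $F(E_A)\subseteq[-\zeta,\zeta]^s$, a change of variables gives $\operatorname{vol}(E_A)\le(2\zeta/\eta)^s$. The density of $\tau_A$ is at most $K^s$. Summing over $A$ and the sets $S_j$, we obtain
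$$\mathbb P(\tau\text{ is admissible and all of }J\text{ is ambiguous})\le\Big(2^{d+1}(2K\zeta/\eta)^{1/8}\Big)^{|J|}. \tag{8}$$
(If $2K\zeta>\eta$, the bound is trivial.) This proves case (V). The argument shows that (8) also holds when the coordinates outside $J$ are fixed.

*Case (W).* Let $\mathcal E$ be the set of true edges that meet $J$, so $|\mathcal E|\le d|J|$. Condition on all other weights, and put $a=\log(1/\beta)$. Ambiguity depends only on the standardized weights. Let $Y\subseteq[-a,a]^{\mathcal E}$ be the set of standardized log-moduli for which all of $J$ is ambiguous.

Consider an auxiliary model with unstandardized log-moduli $u$ on $\mathcal E$, and with the conditioned standardized weights on the other edges. Let its log-variances $\tau$ be uniform on $[0,1]^J$ and zero outside $J$. Its standardized log-moduli on $\mathcal E$ are $u+\nabla\tau$, where $(\nabla\tau)_{jk}=(\tau_j-\tau_k)/2$. By (8) with $K=1$, for every $u$,
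$$\mathbb P_\tau(u+\nabla\tau\in Y)\le q^{|J|},\qquad q=2^{d+1}(2\zeta/\eta)^{1/8}.$$
Integrate over $u\in[-a-1,a+1]^{\mathcal E}$. This box contains every translate $Y-\nabla\tau$, so Fubini's theorem gives $\operatorname{vol}(Y)\le(2a+2)^{|\mathcal E|}q^{|J|}$. Hence $Y$ has probability at most $(K(2a+2))^{d|J|}q^{|J|}$. ∎

## Appendix B. Proofs for statistical results

Let $\widehat\Sigma$ be the sample second moment matrix of $Z$, and put $\widehat\Delta(B)=\widehat{\operatorname{score}}(B)-\widehat{\operatorname{score}}(B_0)$. Constants $C,c$ may change from line to line.

### B.1 Proof of Theorem 6

Put $R=2\sqrt{\kappa/\mu}$ and $\theta=\mu\beta^2/(16(d+1)R^2)$. In both parts we may assume $n\ge C\log(p/\delta)$. By inequality (11) of Appendix C, with probability at least $1-\delta/2$,
$$\max_{j,k}|\widehat\Sigma_{jk}-\Sigma_{jk}|\le\theta .$$
We work on this event. It implies $a^T\widehat\Sigma a\ge\frac\mu2\|a\|_2^2$ for every vector $a$ with at most $d+1$ nonzero entries.

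Let $\widehat B$ be a minimizer of either kind, and let $a$ be column $k$ of $I-\widehat B$. Deleting edges preserves feasibility and does not increase the penalty. Hence $a^T\widehat\Sigma a\le\widehat\Sigma_{kk}\le2\kappa$, and so $\|a\|_2\le R$.

Suppose the graph of $\widehat B$ is not $G_0$. Let $H\neq\emptyset$ be the set of nodes whose parent sets differ. Define two matrices:

- $B$ has the columns of $\widehat B$ on $H$ and those of $B_0$ elsewhere.
- $B'$ has the columns of $B_0$ on $H$ and those of $\widehat B$ elsewhere.

Their graphs are those of $\widehat B$ and $B_0$, respectively, and both are feasible. The objective is a sum over columns, and $\widehat B$ is at least as good as $B'$. Therefore $B$ is at least as good as $B_0$:
$$\widehat\Delta(B)+\lambda(\|B\|_0-\|B_0\|_0)\le0, \tag{9}$$
where $\lambda=0$ for the constrained estimator. The entries of $B$ have modulus at most $R$. We show that (9) is impossible outside a further event of probability $\delta/2$.

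*Part (a).* **Step 1: the minimizer lies in a bounded-degree search space.** Distances below are measured in the true skeleton. We use the standard decay of inverses of sparse matrices (Demko et al., 1984). The matrix $\Sigma^{-1}$ vanishes at distances above $2$, and
$$\Sigma=\mu\sum_{i\ge0}(I-\mu\Sigma^{-1})^i,\qquad\|I-\mu\Sigma^{-1}\|_2\le1-\mu/\kappa .$$
So $|\Sigma_{jk}|\le\kappa(1-\mu/\kappa)^r$ at distances above $2r$. Fix a positive integer $r$ for which this bound is at most $\theta$.

Join two nodes in the support of $a$ if their distance is at most $2r$. Suppose the resulting graph is disconnected. Write $a=a'+a''$, where $a'$ is the part on the component of $k$. Then $\|a''\|_2\ge\beta/2$, and
$$a^T\widehat\Sigma a-a'^T\widehat\Sigma a'\ge\frac{\mu\beta^2}8-4\theta\|a'\|_1\|a''\|_1\ge\frac{\mu\beta^2}8-\theta(d+1)R^2>0 .$$
This contradicts optimality.

Hence $\widehat B$ and $B$ lie in $\mathcal U_{M^*}$, where $M^*$ joins all nodes at distance at most $2rd$. This graph is nonrandom and has degree at most $d^*=(d+1)^{2rd}$. In setting 2, we take the exceptional set from the proof of Theorem 1(b), applied with $M^*$ and $d^*$.

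**Step 2: the set $H$ has few possible locations.** Take a topological order $\pi$ for $B$. Each $k\in H$ has $\|b_k-b_k^0\|_2\ge\beta/2$. If $k\in H\setminus T_\pi$, then Lemma 3 and (1) give
$$t_k\ge c_0:=(\mu\beta^2/20)^2 .$$
By Lemma 4, each tree also contains a node of cost at least $c_0$.

It follows that $\Delta(B)\ge c_0$, and that $U=H\cup T_\pi$ is a disjoint union of at most $\Delta(B)/c_0$ connected sets, namely the trees and single nodes. By (4) or (5), $|U|\le C\Gamma\Delta(B)$.

For $g>0$, let $\mathcal F_g$ be the family of disjoint unions of at most $g/c_0$ connected sets, with total size at most $C\Gamma g$. Each piece is specified by its size, a starting node and a walk. Hence
$$|\mathcal F_g|\le(1+p^2)^{g/c_0}d^{2C\Gamma g}\le\exp\{C'g(\Gamma+\log p)\}.$$

**Step 3: a union bound.** Apply Lemma 8 of Appendix C, with the graph $M^*$, to every $g=2^ic_0$, $i\ge1$, and every $U\in\mathcal F_g$. The total failure probability is at most
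$$\sum_g2\exp\{Cg(\Gamma+\log p)-cng\}\le\delta/2,$$
by the assumption on $n$. Outside this event, choose $g$ with $g/2\le\Delta(B)\le g$. Then $\widehat\Delta(B)\ge g/2-g/8>0$, contradicting (9).

*Part (b).* In setting 2, we take the exceptional set of Theorem 1(b) for $M$. A node of $H$ that retains all its true parents gains at least one edge. Any other node loses at most $d$. By Theorem 1 and (2), $m(B)\le C\Gamma\Delta(B)$. So for $\lambda\le c/\Gamma$,
$$\lambda(\|B\|_0-\|B_0\|_0)\ge\lambda|H|-\lambda(d+1)m(B)\ge\lambda|H|-\tfrac12\Delta(B). \tag{10}$$

Apply Lemma 8 to every $g=2^i\lambda$, $i\ge1$, and every $U$ with $|U|\le g/\lambda$. There are at most $(p+1)^{g/\lambda}$ such sets. Since $n\lambda\ge C\log(p/\delta)$, the total failure probability is at most $\delta/2$. Outside this event, choose $g$ with $g/2\le\Delta(B)+\lambda|H|\le g$, and take $U=H$. By (10), the left side of (9) is at least $g/4-g/8>0$, a contradiction. ∎

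### B.2 Proof of Proposition 7

*Part (a).* We construct a model whose reversal has almost the same population score, but has more edges with which to fit noise.

Let $y_0,\dots,y_D,e_1,\dots,e_D$ be independent standard Gaussians, and set
$$u_1=e_1,\qquad u_t=\tfrac12u_{t-1}+e_t,\qquad x_t=u_t+y_t+\tfrac12y_{t-1}.$$
We observe the $x_t$, the $y_t$ and $p-2D-1$ isolated variables. They follow the equal-variance SEM
$$x_1=y_1+\tfrac12y_0+e_1,\qquad x_t=\tfrac12x_{t-1}+y_t-\tfrac14y_{t-2}+e_t\quad(t\ge2).$$
The map $e\mapsto u$ has norm at most $2$, so $\lambda_{\max}(\Sigma)\le4+\frac94+1<8$. The values of $D$, $d$ and $\beta$ can be read from the equations.

Let $s_t=\operatorname{var}(u_t)\in[1,\frac43]$, $w_t=s_t/s_{t+1}\in[\frac45,1]$ and $a_t=w_t/2$. Then $\sum_{t<D}(1-w_t)\le s_D-s_1\le\frac13$. By the Gaussian Markov property, $\eta_t=u_t-a_tu_{t+1}$ has variance $w_t$ and is independent of $y$ and $u_{t+1},\dots,u_D$. The same variables satisfy the reversed equations
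$$x_D=y_D+\tfrac12y_{D-1}+u_D,$$
$$x_t=a_tx_{t+1}-a_ty_{t+1}+(1-\tfrac12a_t)y_t+\tfrac12y_{t-1}+\eta_t\quad(t<D).$$
Their coefficient matrix $B_1$ is feasible, and its nonzero entries have modulus at least $2/5$.

For one observation, the loss of $B_1$ minus that of $B_0$ equals
$$\tfrac14(u_D^2-u_1^2)+\sum_{t<D}(\tfrac12-a_t)\,u_{t+1}\big(2u_t-(\tfrac12+a_t)u_{t+1}\big).$$
Its expected modulus is at most $\frac7{12}+\frac23<2$. So $\widehat\Delta(B_1)\le20$ with probability at least $0.9$.

Now refit by ordinary least squares, assuming $n\ge5$. Refitting a column lowers $n\cdot\widehat{\operatorname{score}}$ by the squared norm of the projection of its noise vector on its regressors. Conditioning successively along each topological order gives the following.

- Refitting $B_0$ on $G_0$ gains a total $Q\sim\chi^2_{3D-1}$. No matrix with graph $G_0$ gains more.
- Refitting column $x_t$ of $B_1$, for $t<D$, gains $w_tQ_t$, where the $Q_t$ are independent $\chi^2_4$ variables.

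Obtain $B_2$ from $B_1$ by refitting each of these columns whose four refitted coefficients have modulus at least $1/8$. Then $B_2$ is feasible. Each regression involves five Gaussian variables with covariance eigenvalues in $[\mu,8]$. So a given column is skipped with probability at most $q_n$, where $q_n\to0$ uniformly in $t$ and $D$.

By Cauchy–Schwarz, the expected gain lost through skipping is at most $D\sqrt{24q_n}$. For large $n_0$, this loss is at most $D/10$ with probability at least $0.9$. Since $D>40n_0$, Chebyshev's inequality also gives $Q\le3.2D$ and $\sum_tw_tQ_t\ge3.8D$, with probability at least $0.9$.

Thus, with probability at least $0.7$, every $B$ with graph $G_0$ satisfies
$$n\big(\widehat{\operatorname{score}}(B_2)-\widehat{\operatorname{score}}(B)\big)\le20n-3.7D+3.2D<0 .$$

*Part (b).* This is a standard testing argument. Orient the edges by independent fair coins, and reveal the weights to the estimator. For an edge of weight $a$, the Kullback–Leibler divergence between the two orientations is $a^4/2\le1$ per observation.

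The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Bretagnolle and Huber, 1979). So each orientation has Bayes error at least $e^{-n}/4$. The posterior factorizes over edges, and hence the probability of recovering all orientations is at most $(1-e^{-n}/4)^{\lfloor p/2\rfloor}$, which tends to zero. Some fixed orientation does no better than this average. ∎

## Appendix C. Concentration results

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $w$ has independent centered coordinates that are sub-Gaussian with parameter $\nu^2$, then for every matrix $A$ and every $x>0$,
$$\mathbb P(|w^TAw-\mathbb Ew^TAw|>x)\le2\exp\Big\{-c(\nu)\min\Big(\frac{x^2}{\|A\|_F^2},\frac{x}{\|A\|_2}\Big)\Big\}.$$
Apply it to the $np$ standardized errors. Since $Z=(I-B_0)^{-T}e$ and $\|(I-B_0)^{-1}\|_2^2\le\kappa$, every symmetric matrix $N$ satisfies
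$$\mathbb P\big(|\operatorname{tr}N(\widehat\Sigma-\Sigma)|>x\big)\le2\exp\Big\{-cn\min\Big(\frac{x^2}{\|N\|_F^2},\frac{x}{\|N\|_2}\Big)\Big\}. \tag{11}$$

**Lemma 8.** *Suppose Assumptions 1 and 3 hold. Let $M$ contain the true skeleton and have maximum degree at most $d^*$. Fix $R\ge1$, $g>0$ and a node set $U$. With probability at least $1-2\exp(C|U|-cng)$,*
$$|\widehat\Delta(B)-\Delta(B)|\le g/8$$
*for all $B\in\mathcal U_M$ that agree with $B_0$ outside the columns in $U$, have standardized entries of modulus at most $R$, and satisfy $\Delta(B)\le g$. The constants depend only on $d,d^*,\beta,\kappa,\nu,R$.*

*Proof.* Put $N=(I-B)(I-B)^T-\Sigma^{-1}$. Then
$$\widehat\Delta(B)-\Delta(B)=\operatorname{tr}N(\widehat\Sigma-\Sigma).$$
An entry $N_{ij}$ can be nonzero only if $i$ and $j$ both lie in the closed $M$-neighborhood of some node of $U$. So $N$ belongs to a fixed space $L$ of symmetric matrices, of dimension at most $(d^*+1)^2|U|$. Also $\|I-B\|_2\le1+d^*R$, so $\|N\|_2\le C$.

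The eigenvalues $\lambda_i$ of $\Sigma^{1/2}(I-B)(I-B)^T\Sigma^{1/2}$ lie in $(0,C]$. Their product is $1$, because $B$ is acyclic. Hence
$$\Delta(B)=\sum_i\varphi(\lambda_i)\ge c\sum_i(\lambda_i-1)^2=c\|\Sigma^{1/2}N\Sigma^{1/2}\|_F^2\ge c\mu^2\|N\|_F^2 .$$

Thus $N$ lies in the symmetric convex body $\{N\in L:\|N\|_2\le C,\ \|N\|_F^2\le Cg\}$. This body has a $\frac12$-net, in its own norm, with at most $5^{\dim L}$ points. The maximum modulus of a linear functional on the body is at most twice its maximum modulus on the net. Applying (11) with $x=g/16$ to each point of the net completes the proof. ∎

## References

- B. Aragam, A. Amini and Q. Zhou (2019). Globally optimal score-based learning of directed acyclic graphs in high-dimensions. *NeurIPS* 32.
- J. Bretagnolle and C. Huber (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47.
- H. Chang and J. Kim (2025). Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706.
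- W. Chen, M. Drton and Y. S. Wang (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.
- C. Daskalakis, V. Kandiros and R. Yao (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
- S. Demko, W. Moss and P. Smith (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
- M. Gao, W. M. Tai and B. Aragam (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.
- A. Ghoshal and J. Honorio (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.
- M. Jakobsen, R. Shah, P. Bühlmann and J. Peters (2022). Structure learning for directed trees. *JMLR* 23.
- P.-L. Loh and P. Bühlmann (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR* 15; arXiv:1311.3492.
- J. Peters and P. Bühlmann (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.
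- M. Rudelson and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- D. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms. *J. ACM* 51.
- S. van de Geer and P. Bühlmann (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* 41.
- G. Weiss (1975). Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12.
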